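# A DIRECT PROOF THAT SUP–INF POSITIVITY SETS ARE VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

Stengle and Yukich showed that the positivity sets of a sup–inf of a fixed polynomial, taken over fixed semialgebraic sets, form a Vapnik–Chervonenkis (VC) class. We give a short, self-contained proof which does not use quantifier elimination. The extension from polynomials to semialgebraic functions is obtained by the same means.

*AMS 2020 subject classifications.* Primary 60B99; secondary 14P10.

*Key words and phrases.* Vapnik–Chervonenkis class, semialgebraic sets, continuous algebraic functions.

**1. Introduction.** Let $\mathscr C$ be a family of subsets of a set $X$. Its *traces* on $E\subset X$ are the sets $C\cap E$, $C\in\mathscr C$. Write $m^{\mathscr C}(N)$ for the largest number of traces on a set of $N$ points. The family is a *VC class* if $m^{\mathscr C}(N)<2^N$ for some $N$, and the least such $N$ is its index. Subject to measurability conditions, empirical measures obey the law of large numbers [Vapnik and Chervonenkis (1971)] and the central limit theorem [Dudley (1978)] uniformly over such a class.

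A large supply of examples comes from the main result of Stengle and Yukich (1989), their Theorem 1. Let $P(x,y,t,u)$ be a real polynomial on $R^m\times R^n\times R^p\times R^q$, and let $T\subset R^p$ and $U\subset R^q$ be semialgebraic. Then the sets

$$W_a:=\Big\{x\in R^m \Bigm| \sup_{t\in T}\,\inf_{u\in U}P(x,a,t,u)>0\Big\},\qquad a\in R^n,\tag{1}$$

form a VC class. Their proof combines the Tarski–Seidenberg theorem, Dudley's theorem on positivity sets and the stability of VC classes under Boolean operations.

Nearly all of the work lies in the first of these, and every proof of the full statement known to us depends on it or on comparable elimination machinery. This includes the route through o-minimality of the real field [Laskowski (1992), Johnson and Laskowski (2010)]. The same machinery underlies the quantitative bounds for quantified formulas in Goldberg and Jerrum (1995), Filmus et al. (2026) and Nguyen and Nguyen (2026). The most elementary proofs of elimination are those of Cohen–Hörmander and Muchnik [see Bochnak, Coste and Roy (1987), Section 1.4, and Matoušek (2014), Section 5]. They reconstruct the whole sign table of a family of polynomials by a recursion on derivatives and remainders, and must follow every way in which leading coefficients can vanish. Closest in spirit to the present article is the direct analysis of Balcan, Nguyen and Sharma (2025), which treats one parameter and a single maximization under regularity assumptions.

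In this article we never describe the sets (1) by inequalities. We retain only two facts about a function: it is continuous, and it satisfies one polynomial equation. These facts survive maximization over an interval, by Rolle's theorem and a single use of Euclid's algorithm over a field, so no cases arise from vanishing coefficients. They also suffice to count traces. A penalty term then reduces arbitrary $T$ and $U$ to cubes. None of the three ingredients of the original proof is needed, nor is Bézout's theorem or Sauer's lemma.

Section 2 contains the whole proof. Section 3 is a supplement which recovers the remark of Stengle and Yukich that $P$ may be any semialgebraic function. Their separate result on analytic families is not considered here.

**2. VC classes and continuous algebraic functions.** A subset of $R^k$ is *semialgebraic* if it is built by finitely many unions and intersections from sets $\{f>0\}$ and $\{f\le0\}$, with $f$ a polynomial. Suprema and infima are taken in $[-\infty,\infty]$, degree means total degree, and $I:=[-1,1]$.

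A polynomial $Q(z,w)$ *annihilates* a function $f\colon R^k\to R$ if $Q$ is not the zero polynomial and $Q(z,f(z))=0$ for all $z$. We call $f$ *algebraic* if it is continuous and some polynomial annihilates it. Polynomials are algebraic. So is $|z|=\max_{s\in I}sz$, which is annihilated by $w^2-z^2$.

Our first lemma generalizes this example. The polynomial $E$ in its proof plays the part of a discriminant, as in the projection step of Collins (1975).

LEMMA 1. *If $f(z,s)$ is algebraic on $R^k\times R$, then $\max_{s\in I}f(z,s)$ and $\min_{s\in I}f(z,s)$ are algebraic on $R^k$.*

PROOF. We treat the maximum $g(z)$; the argument for the minimum is identical. Since $f$ is uniformly continuous on compact sets, $g$ is continuous.

Let $Q(z,s,w)$ annihilate $f$ and have least degree. Then $Q$ has no repeated factor. Nor is it divisible by $s-1$ or $s+1$, since by continuity the quotient would annihilate $f$. Hence $Q(z,1,w)$ and $Q(z,-1,w)$ are nonzero polynomials. By Gauss's lemma, $Q$ still has no repeated factor as a polynomial in $s$ over the field $R(z,w)$, so there it is coprime to $Q_s:=\partial Q/\partial s$. Applying Euclid's algorithm and clearing denominators, we get an identity of polynomials

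$$AQ+BQ_s=E(z,w),\qquad E\not\equiv0.$$

Fix $z$, let the maximum be attained at $s_0$, and put $w_0:=g(z)$. Then $Q(z,s_0,w_0)=0$. If $|s_0|<1$, then also $Q_s(z,s_0,w_0)=0$. Indeed, a continuous function is not one-to-one near a local maximum, so there are $s'<s''$ arbitrarily near $s_0$ at which $f(z,\cdot)$ has a common value $w'$. By Rolle's theorem $Q_s(z,\cdot,w')$ vanishes between them, and we let $s',s''\to s_0$.

Thus either $s_0=\pm1$ or $E(z,w_0)=0$. It follows that $Q(z,1,w)\,Q(z,-1,w)\,E(z,w)$ annihilates $g$. □

The second lemma is a bound of the type proved for polynomials by Warren (1968). Counting regions by critical points is classical [Milnor (1964)]. The use of high even powers to simplify the critical equations is borrowed from algorithmic real geometry [Basu, Pollack and Roy (2006), Chapter 12].

LEMMA 2. *Let $f(x,y)$ be algebraic on $R^k\times R^n$ and annihilated by a polynomial $Q$ of degree $d$. For any $x_1,\dots,x_N\in R^k$, at most $(2dN+1)^n$ vectors in $\{-1,1\}^N$ have the form $(\operatorname{sgn}f(x_i,a))_{i\le N}$ with $a\in R^n$.*

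PROOF. Let $a_1,\dots,a_M$ give distinct vectors $\sigma_1,\dots,\sigma_M\in\{-1,1\}^N$. A nonzero polynomial is nonzero on a dense set. So we may move the $x_i$ and $a_j$ slightly, and choose $c$ near $0$, in such a way that $\prod_{i,j}Q(x_i,a_j,c)\ne0$ and each $a_j$ lies in the open set

$$O_j:=\{y\mid (\operatorname{sgn}(f(x_i,y)-c))_{i\le N}=\sigma_j\}.$$

The polynomial $G(y):=\prod_iQ(x_i,y,c)$ has degree at most $D:=dN$ and is nonzero at each $a_j$. It vanishes on the boundary of each $O_j$, because there some $f(x_i,y)$ equals $c$. Put

$$H(y):=KG(y)^2-1-\sum_{l=1}^n y_l^{2D+2},$$

with $K$ so large that $H(a_j)>0$ for all $j$. Since $H$ is negative on the boundary of $O_j$ and outside a large ball, it has a local maximum in $O_j$. The $O_j$ are disjoint, so we obtain a set $Z$ of $M$ critical points of $H$.

On $Z$ we have

$$(2D+2)\,y_l^{2D+1}=K\,\partial(G^2)/\partial y_l,\qquad 1\le l\le n,$$

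and the right side has lower degree than the left. Hence any monomial with an exponent above $2D$ agrees on $Z$ with a polynomial of lower degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(2D+1)^n$ monomials whose exponents are all at most $2D$. But polynomials take arbitrary values on a finite set, so $M\le(2D+1)^n$. □

We can now prove the theorem of Stengle and Yukich.

THEOREM 3. *Let $P$ be a real polynomial, let $T$ and $U$ be semialgebraic, and let $\mathscr W$ be the family* (1). *There is an integer $d$ such that $m^{\mathscr W}(N)\le(2dN+1)^n$ for all $N$. In particular, $\mathscr W$ is a VC class.*

PROOF. We may assume that $T$ and $U$ are nonempty, since otherwise $\mathscr W$ has one member. We use two standard devices, slack variables [see, e.g., King (2018)] and penalties [Courant (1943)].

First, every semialgebraic set is a projection of the zero set of a nonnegative polynomial. For $\{f>0\}$ use $(v^2f-1)^2$ and for $\{f\le0\}$ use $(f+v^2)^2$, with a new variable $v$ each time. For intersections add these polynomials, and for unions multiply them. Adjoining the new variables to $t$ and $u$ does not change (1). So we may suppose that $T=\{g=0\}$ and $U=\{h=0\}$ for polynomials $g,h\ge0$.

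Next, for $\theta=(\varepsilon,r,s,\lambda)\in R^4$ define

$$F(x,\theta,a):=\max_{t\in rI^p}\ \min_{u\in sI^q}\ \big[P(x,a,t,u)-\varepsilon+\lambda h(u)-\lambda g(t)\big].\tag{2}$$

Substituting $t=rt'$ and $u=su'$ and applying Lemma 1 once for each of the $p+q$ coordinates, we see that $F$ is algebraic. Let $d$ be the degree of a polynomial which annihilates it.

Fix $x$ and $a$. We claim that

$$F(x,\theta,a)>0\ \text{ if } x\in W_a,\qquad F(x,\theta,a)<0\ \text{ if } x\notin W_a,\tag{3}$$

whenever $\varepsilon>0$ is small enough and then $r$, $s$ and $\lambda$, in this order, are large enough. Each threshold may depend on the earlier choices. We use the following observation.

(∗) If $\varphi$ and $\psi\ge0$ are continuous on a compact set and $\varphi>0$ wherever $\psi=0$, then $\varphi+\lambda\psi>0$ on the whole set for all large $\lambda$.

This holds because the open sets $\{\varphi+\lambda\psi>0\}$ increase with $\lambda$ and cover the compact set.

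Suppose $x\in W_a$. Choose $t_0\in T$ with $\inf_UP(x,a,t_0,\cdot)>0$. Let $\varepsilon$ be smaller than this infimum and let $r$ be so large that $t_0\in rI^p$. For any $s$, apply (∗) on $sI^q$ with $\varphi=P(x,a,t_0,\cdot)-\varepsilon$ and $\psi=h$. Since $g(t_0)=0$, this gives $F>0$ for large $\lambda$.

Suppose $x\notin W_a$, and let $\varepsilon,r>0$ be arbitrary. The open sets $\{t\mid P(x,a,t,u)<\varepsilon\}$, $u\in U$, cover $T$. Finitely many of them, given by $u_1,\dots,u_k$ with $k\ge1$, cover the compact set $T\cap rI^p$. Let $s$ be so large that every $u_j\in sI^q$. Apply (∗) on $rI^p$ with $\varphi=\varepsilon-\min_jP(x,a,\cdot,u_j)$ and $\psi=g$. Since $h(u_j)=0$, this gives $F<0$ for large $\lambda$, and the claim is proved.

Finally, let $W_{a_1},\dots,W_{a_M}$ have distinct traces on $\{x_1,\dots,x_N\}$. Choosing $\varepsilon,r,s,\lambda$ in turn, we find one $\theta$ for which (3) holds at all of the finitely many pairs $(x_i,a_j)$. Lemma 2, applied to $F$ and the points $(x_i,\theta)$, gives $M\le(2dN+1)^n$. This is less than $2^N$ for large $N$. □

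REMARK. The margin $\varepsilon$ matters when $U$ is not compact. The condition in (1) is then not always equivalent to the formula $\exists\,t\in T\ \forall\,u\in U\ (P>0)$ used in the original proof, as $P=u$ and $U=(0,1)$ show. That proof is easily repaired by also quantifying over a margin.

The application which motivated the theorem, a conjecture of Olshen, follows just as in Stengle and Yukich (1989).

COROLLARY 4. *Fix $J$. The sets $\{x\mid\sup_\omega\sum_{j\le J}P_j(x)Q_j(\omega)>0\}$, with $P_j$ polynomials and $Q_j$ trigonometric polynomials, all of bounded degree, form a VC class.*

PROOF. The sum is a fixed polynomial in $x$, in the list $a$ of all coefficients and in $t=(\cos\omega,\sin\omega)$. Apply Theorem 3 with $T$ the unit circle and $U$ a point. □

The proof also yields an estimate for the index. In Lemma 1 one may take for $E$ the resultant of $Q$ and $Q_s$, or $Q$ itself if $s$ does not occur in it. If $Q$ has degree $e$, the Sylvester determinant shows that $\deg E\le(2e-1)e$, so the new annihilator has degree at most $3e^2$. Hence $d\le(3e_0)^{2^{p+q}}$, where $e_0$ is the degree of the bracket in (2) after the substitution, and $p$ and $q$ include the slack variables. We claim no quantitative advance. The order $N^n$ is known [Johnson and Laskowski (2010)], and efficient elimination gives better dependence on $p$ and $q$.

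**3. Positivity sets of semialgebraic functions.** A real function is *semialgebraic* if its graph is a semialgebraic set; it need not be continuous. We show that such functions produce no families beyond those already treated. The key is an inequality of Łojasiewicz type [compare Bochnak, Coste and Roy (1987), Section 2.6], which we derive from Lemma 1.

THEOREM 5. *The conclusions of Theorem 3 hold when $P$ is a semialgebraic function and $T$ and $U$ are semialgebraic sets.*

PROOF. Put $z:=(x,a,t,\varepsilon)$ and $T':=T\times(0,\infty)$. The conditions

$$u\in U,\qquad w=P(x,a,t,u),\qquad w<\varepsilon$$

define a semialgebraic set of points $(z,u,w)$. Write it as a projection of the zero set of a polynomial $h(z,v)\ge0$, where $v\in R^k$ consists of $u$, $w$ and slack variables. Then $x\in W_a$ if and only if, for some $(t,\varepsilon)\in T'$, the polynomial $h(z,\cdot)$ has no real zero. It suffices to find an integer $e$, independent of $z$, such that

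$$h(z,\cdot)\text{ has no real zero}\iff\inf_{v\in R^k}(1+|v|^2)^e\,h(z,v)>0.\tag{4}$$

For then $W_a$ has the form (1), with the polynomial $(1+|v|^2)^eh$ and the sets $T'$ and $R^k$.

By Lemma 1, $\mu(z,s):=\min_{v\in I^k}h(z,sv)$ is algebraic. Let $Q$ annihilate it, and let $e$ be the degree of $Q$. Only the forward implication in (4) needs proof, so fix $z^0$ for which $h(z^0,\cdot)$ has no zero. Then $\mu_0(s):=\mu(z^0,s)$ satisfies $0<\mu_0(s)\le h(z^0,0)$.

Divide $Q$ by the highest power of $z_1-z_1^0$ which divides it. By continuity the quotient still annihilates $\mu$, and it remains nonzero when we set $z_1=z_1^0$. Repeating this for each coordinate of $z$, we obtain an annihilator $Q_0(s,w)$ of $\mu_0$ of degree at most $e$. Since $\mu_0>0$, we may also cancel powers of $w$ and assume that $Q_0(s,0)\not\equiv0$. As $\mu_0$ is bounded, there is a constant $C$ with

$$|Q_0(s,0)|=|Q_0(s,0)-Q_0(s,\mu_0(s))|\le Cs^e\mu_0(s),\qquad s\ge1.$$

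The left side is bounded away from zero for large $s$, and $h(z^0,v)\ge\mu_0(|v|)$. So $(1+|v|^2)^eh(z^0,v)$ is bounded away from zero outside some closed ball. On the ball the same is true by compactness. This proves (4). □

Lemma 1 allows any number of alternating maxima and minima over cubes. Our proof of (3), however, uses the presence of only two blocks of variables. We leave open whether an equally short argument handles longer alternations over noncompact sets, where the VC property is known through quantifier elimination.
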